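\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stabilization of Transport PDEs from Any Active Region of Positive Measure by Design of the Velocity Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask from which regions a continuity equation can be stabilized by localized damping when the velocity field may be designed. The domain is bounded, connected and smooth, has dimension \(m\ge2\), and may contain obstacles. Let \(V\) be any Borel subset of positive measure, possibly totally disconnected, and let \(K\) be a compact subset of positive measure. We construct a smooth, time-periodic, incompressible field under which every characteristic from \(K\) spends at least a fixed fraction of each period in \(V\). The supremum of the attainable fractions is \(\min\{1,|V|/|K|\}\). A version for singular damping, with fields continuous in time, holds on every compact set of Hausdorff dimension above \(m-1\), and this threshold is sharp. In a planar domain, almost all characteristics can be damped uniformly if and only if \(V\) has positive lower density along each boundary component. This condition is not sufficient for \(m\ge3\). If compression is allowed, a smooth steady field gives exponential stability in \(L^2\) without support restriction, for every gain and at any rate below the gain. The main tool is a random smooth bending of characteristics that makes the integrals of a given bounded measurable function along them continuous. All fields depend on \(V\), as they must.
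\end{abstract}

\section{Introduction}
Whether a partial differential equation can be stabilized from a subregion depends strongly on its type. For the heat equation \cite{AEWZ} and the Schr\"odinger equation on two-dimensional tori \cite{BZ}, any set of positive measure is an observation region. For hyperbolic equations, every ray has to meet the region in bounded time \cite{RT,BLR}. This geometric control condition is normally formulated for open sets or continuous damping, and already piecewise constant damping leads to delicate questions \cite{BG}. A compact set without interior looks unsuitable, since its complement is open and dense and a single thin tube of undamped rays destroys uniform decay.

For continuity equations, Kitsos and Manchester \cite{KM} introduced an interior flux feedback that produces localized damping of the error. They proved exponential stability when the relevant characteristics accumulate enough damping in finite time and the gain dominates the compression of the flow. They verified the first hypothesis by means of entrance functions, which drive the characteristics into the active region and keep them there. They then asked which active regions are admissible in nonconvex domains and domains with obstacles, where the velocity field has to be synthesized. Active sets of lower dimension were left outside their framework. The present paper addresses both points.

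Related work on transport equations takes the drift as given. Localized velocity controls on open sets crossed by the flow are studied in \cite{DMR,PR}, and boundary backstepping under a non-trapping hypothesis in \cite{Bel}. The closest result is due to Ammari and Hmidi \cite{AH}. On the torus, they obtain decay from ergodicity of the flow, and exponential decay from unique ergodicity when the damping is continuous. On the geometric side, G\'asp\'ar \cite{Gas} recently proved that every set of positive measure can be mapped onto a cube by a Lipschitz map. Flow maps preserve nowhere density, so that result does not settle our question, and we do not use it.

Our approach is to bend the characteristics randomly at all scales, with amplitudes so small that they remain smooth. That a random path regularizes the integrals of a rough function is the principle of regularization by noise \cite{Davie,CG}, which was extended to paths of any finite smoothness in \cite{Ger}. We prove the version we need by the martingale and concentration method of Shmerkin and Suomala \cite{SS}. We also use permutations of cubes by incompressible flows, as in \cite{AK,BrG}, a density function in the sense of Rantzer \cite{Ran}, and a duality argument from the theory of analytic capacity \cite{Uy,DO}.

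Our results hold in smooth, bounded, connected domains of dimension \(m\ge2\). First, the damping condition of \cite{KM} can be met on any compact support family, for any active region of positive measure, by a smooth time-periodic incompressible field. We find the optimal constant, which depends on volumes and not on shapes (Theorem~\ref{thm:support}). For singular damping the critical dimension is \(m-1\) (Theorem~\ref{thm:singular}). Second, we characterize the active regions of a planar domain for which the global condition can be met (Theorem~\ref{thm:global}). Third, for any active region of positive measure and any gain, smooth steady fields stabilize all of \(L^2\) at rates arbitrarily close to the largest possible one (Theorem~\ref{thm:steady}). For interior regions we also determine, up to constants, the best rate without overshoot under a Lipschitz bound (Theorem~\ref{thm:budget}). Finally, for a smooth steady field without equilibria on the support of an interior damping, an arbitrarily small smooth conjugacy makes the accumulated damping continuous (Theorem~\ref{thm:conj}). After such a perturbation, the exponential decay of \cite{AH} holds for measurable damping.

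Section~\ref{sec:model} formulates the problem and Section~\ref{sec:geometry} develops the bending argument. Section~\ref{sec:admissible} treats the admissible regions. Section~\ref{sec:stab} gives stability and input-to-state stability (ISS) estimates for steady fields, and Section~\ref{sec:example} contains an example.

\paragraph*{Notation}
We write \(|E|\) for Lebesgue measure, \(\mathcal H^s\) for Hausdorff measure, \(E_a\) for the closed \(a\)-neighborhood of a set \(E\), and \(\|\cdot\|\) for the \(L^2\) norm. Points and vectors are split as \(x=(x_1,x')\in\R\times\R^{m-1}\), and \(\T:=\R/\mathbb Z\). By \(\eta_r\ge0\) we denote a standard mollifier supported in \(B(0,r)\). For a diffeomorphism \(\Psi\), we set \(\Psi_*u:=(D\Psi\,u)\circ\Psi^{-1}\).

\section{Problem Setting}\label{sec:model}
We recall the closed loop of \cite{KM} and define admissibility. A density obeys \(\partial_t\rho+\nabla\cdot(\rho u+J_d)=w\), where \(w\) is a perturbation. Given a reference profile \(\rho^\star\in H^1(\Omega)\), put \(e:=\rho-\rho^\star\) and prescribe \(\nabla\cdot J_d=\kappa\sigma e-\nabla\cdot(\rho^\star u)\). Then
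\begin{equation}\label{eq:loop}
\partial_te+\nabla\cdot(ue)=-\kappa\sigma e+w .
\end{equation}
The feedback term acts on the active region \(V:=\{\sigma>0\}\), and the feedforward term on \(\supp\rho^\star\). We work only with \eqref{eq:loop}, under the following standing hypothesis.

\begin{assumption}
The open set \(\Omega\subset\R^m\), \(m\ge2\), is bounded and connected, with \(C^\infty\) boundary. The gain \(\kappa\) is positive. The function \(\sigma:\Omega\to[0,S]\) is Borel and independent of time, and \(S=\|\sigma\|_{L^\infty}>0\).
\end{assumption}

The condition \(S>0\) means \(|V|>0\). It is necessary, since otherwise the unperturbed equation conserves the \(L^1\) norm.

A field is called \emph{impermeable} if \(u\in L^\infty_{\rm loc}([0,\infty);W^{1,\infty}(\Omega;\R^m))\) and \(u\cdot n=0\) on \(\partial\Omega\). Its flow \(X(t;s,\cdot)\) consists of bi-Lipschitz homeomorphisms of \(\overline\Omega\). The accumulated damping is
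\[
\D_T(t,x):=\int_t^{t+T}\sigma(X(s;t,x))\,ds .
\]

\begin{definition}
Let \(K\) be either \(\Omega\) or a compact subset of \(\Omega\) with \(|K|>0\), and let \(\K(t):=X(t;0,K)\). The characteristic damping condition holds with horizon \(T>0\) and level \(\lambda>0\) if
\begin{equation}\label{eq:cdc}
\D_T(t,x)\ge\lambda T\qquad\text{for all }t\ge0\text{ and a.e. }x\in\K(t).
\end{equation}
We call \(\sigma\) admissible for \(K\) if \eqref{eq:cdc} holds for some impermeable field and some \(T,\lambda\). For \(K=\Omega\) we call it globally admissible.
\end{definition}

\begin{proposition}\label{prop:iss}
Suppose that, for all \(0\le s\le t\) and a.e. \(x\in\K(s)\),
\begin{equation}\label{eq:path}
\int_s^t\bigl(\tfrac12\nabla\cdot u+\kappa\sigma\bigr)(\tau,X(\tau;s,x))\,d\tau\ge\alpha(t-s)-c_0 .
\end{equation}
If \(e_0\in L^2\) vanishes outside \(K\), \(w\in L^1_{\rm loc}([0,\infty);L^2)\), and \(w(s)\) vanishes outside \(\K(s)\), then the mild solution of \eqref{eq:loop} satisfies
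\begin{equation}\label{eq:iss}
\|e(t)\|\le e^{c_0}\Bigl(e^{-\alpha t}\|e_0\|+\int_0^te^{-\alpha(t-s)}\|w(s)\|\,ds\Bigr).
\end{equation}
For divergence-free fields, \eqref{eq:cdc} implies \eqref{eq:path} with \(\alpha=\kappa\lambda\) and \(c_0=\kappa\lambda T\).
\end{proposition}
\begin{proof}
Let \(\mathcal I(s,t,x)\) be the integral in \eqref{eq:path}. For \(w=0\), Liouville's formula gives, as in \cite{KM},
\begin{equation}\label{eq:energy}
\|e(t)\|^2=\int_\Omega e(s,x)^2\exp(-2\mathcal I(s,t,x))\,dx .
\end{equation}
Duhamel's formula yields \eqref{eq:iss}. For the last claim, divide \([s,t]\) into intervals of length \(T\) and a remainder.
\end{proof}

\begin{remark}\label{rem:obstacles}
If \(V\) is nowhere dense and \(K\) has interior, then \(\K(t)\) contains an open set outside \(V\) at every time. No entrance argument can therefore apply. Moreover, no single field serves all active regions. A characteristic starting in the interior of \(K\) is a null set, so it has an open neighborhood \(G\) of arbitrarily small measure. For \(\sigma=1_{\Omega\setminus G}\) and every \(T\), the function \(\D_T(0,\cdot)\) vanishes on a nonempty open subset of \(K\). One set \(G\) defeats any given countable family of fields in this way.
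\end{remark}

A \emph{loop} is an impermeable field on a bounded time interval whose flow ends at the identity. Any field followed by its time reversal is a loop. When loops are concatenated, their accumulated dampings add. If a loop of duration \(T\) is repeated periodically, then \(\D_T(t,X(t;0,x))=\D_T(0,x)\), so \eqref{eq:cdc} need only be checked at \(t=0\).

\paragraph*{Control objective}
Given \(\Omega\), \(\sigma\) and \(\kappa\), we want to decide whether some impermeable field satisfies \eqref{eq:cdc} or \eqref{eq:iss}, and to find the best \(\lambda\) and \(\alpha\).

\section{Characteristic Geometry of Measurable Damping}\label{sec:geometry}
We construct a random curve along whose translates a given rough function has continuous integrals. We then use it to bend a steady flow.

\subsection{A Random Smooth Curve}
Let \(d\ge1\). Fix a smooth probability density \(p\) supported in the unit ball of \(\R^d\), and a function \(0\le\phi\in C_c^\infty((-1,1))\) with \(\sum_{j\in\mathbb Z}\phi(t-j)=1\). Let \(\beta\in[0,1)\), \(a\in(0,1]\), and let \(N\ge2\) be an even integer. For \(k\ge0\), set \(N_k:=2^kN\) and
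\[
a_k:=c_\beta\,a\,2^{-k^2}\quad(\beta=0),\qquad
a_k:=c_\beta\,a\,2^{-k(1+\beta)/(2\beta)}\quad(\beta>0),
\]
where \(c_\beta\) is such that \(\sum_ka_k=a\). Take independent vectors \(\xi_{k,j}\), \(j\in\mathbb Z/N_k\mathbb Z\), with density \(p\), and define
\begin{equation}\label{eq:gamma}
\gamma(t):=\sum_{k\ge0}a_k\sum_{j\in\mathbb Z}\xi_{k,j}\,\phi(N_kt-j).
\end{equation}
Every realization is \(1\)-periodic, with \(|\gamma|\le a\). The bound \(\|\gamma\|_{C^r}\le C_{r,\beta}\,aN^r\) holds for all \(r\) if \(\beta=0\), and for \(r=1\) if \(\beta>0\).

Let \(\gamma_k\) be the sum of the levels \(0,\dots,k-1\), with \(\gamma_0=0\), and let \(\mathcal F_k\) be the \(\sigma\)-algebra of these levels. Let \(p_{k,t}\) be the density of \(\gamma(t)-\gamma_k(t)\).

Consider a Borel family \((\mu_t)_{t\in[0,1]}\) of positive measures on \(\R^d\) with
\begin{equation}\label{eq:frostman}
\mu_t(B(y,r))\le Ar^{d-\beta},\qquad y\in\R^d,\ r>0 .
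\end{equation}
Let \(Z\subset\R^d\) be a closed cube. Let \(Y:[0,1]\times Z\to\R^d\) and \(\omega:[0,1]\times Z\to[0,A]\) be continuous and \(A\)-Lipschitz in the second variable. These data are deterministic. Put
\[
f_k(t,y):=\int p_{k,t}(y'-y)\,\mu_t(dy'),\qquad
M_k(z):=\int_0^1\omega(t,z)f_k\bigl(t,Y(t,z)+\gamma_k(t)\bigr)dt .
\]
The function \(M_0\) is deterministic.

\begin{lemma}\label{lem:curve}
The following statements hold.
\begin{enumerate}
\item[(i)] The density \(p_{0,t}\) vanishes outside \(\overline{B}(0,a)\) and is at most \(C(d,\beta)a^{-d}\). The Lipschitz constant of \(M_0\) is bounded in terms of \(d,\beta,a,A\).
\item[(ii)] For \(\eps\in(0,1)\) there is \(N\), depending only on \(d,\beta,a,A,Z,\eps\), such that with probability at least \(1/2\) the sequence \(M_k\) converges uniformly on \(Z\) to a continuous \(M\) with \(|M-M_0|\le\eps\).
\item[(iii)] Let \(\beta=0\) and \(\mu_t=f(t,y)dy\), with \(f\ge0\) bounded and Borel. Then, for every \(N\), almost surely \(M_k\) converges uniformly to a continuous \(M\), and
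\begin{equation}\label{eq:identify}
M(z)=\int_0^1\omega(t,z)f\bigl(t,Y(t,z)+\gamma(t)\bigr)dt\qquad\text{for a.e. }z\in Z .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For each \(t\), one of the numbers \(\phi(N_kt-j)\) is at least \(1/2\). Hence \(p_{k,t}\) is the convolution of a probability measure with \(r^{-d}p(\cdot/r)\), for some \(r\in[a_k/2,a_k]\). By \eqref{eq:frostman},
\begin{equation}\label{eq:fk}
0\le f_k\le Ca_k^{-\beta},\qquad|\nabla_yf_k|\le Ca_k^{-\beta-1},\qquad\operatorname{Lip}M_k\le Ca_k^{-2},
\end{equation}
with \(C=C(d,\beta,A)\). This proves (i). From now on, constants may depend on \(d,\beta,a,A,Z,\eps\), but not on \(N\) or \(k\).

Fix \(z\) and condition on \(\mathcal F_k\). The levels are independent, so
\[
\mathbb E\bigl[f_{k+1}(t,y+\gamma_{k+1}(t))\,\big|\,\mathcal F_k\bigr]=f_k(t,y+\gamma_k(t)),
\]
and \(M_{k+1}(z)\) has conditional mean \(M_k(z)\). Write \(M_{k+1}(z)=\sum_{j=0}^{N_k-1}H_j\), where \(H_j\) is the integral over \([j/N_k,(j+1)/N_k]\). Given \(\mathcal F_k\), the variable \(H_j\) depends only on \(\xi_{k,j}\) and \(\xi_{k,j+1}\). Thus the \(H_j\) with even index are independent, and so are those with odd index. By \eqref{eq:fk},
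\[
0\le H_j\le b_k:=Ca_{k+1}^{-\beta}/N_k\le CN^{-1}2^{-\vartheta k},\qquad\vartheta:=(1-\beta)/2 .
\]
In particular, the sum of their conditional variances is at most \(b_kM_k(z)\).

Using \eqref{eq:fk}, fix a constant \(B\ge\sup M_0+1\). If \(\beta=0\), take it large enough to bound every \(M_k\). Let \(\lambda_k:=c2^{-\vartheta k/4}\), with \(c\) chosen so that \(3\sum_k\lambda_k=\eps\). Bernstein's inequality states that a sum of independent centered variables, bounded by \(b\) and of total variance at most \(v\), exceeds \(\lambda\) in absolute value with probability at most \(2\exp(-\lambda^2/(2v+2b\lambda/3))\). Applying it to both parities gives, on the event \(\{M_k(z)\le B\}\),
\[
\mathbb P\bigl(|M_{k+1}(z)-M_k(z)|>2\lambda_k\,\big|\,\mathcal F_k\bigr)\le4\exp(-cN2^{\vartheta k/2}).
\]
By \eqref{eq:fk}, there is a deterministic net in \(Z\), with at most \(2^{C(k+1)^2}\) points, on which the maximum of \(|M_{k+1}-M_k|\) is within \(\lambda_k\) of its maximum on \(Z\). Let \(\mathcal E_k\) be the event that \(\sup M_k\le B\) and \(\sup|M_{k+1}-M_k|>3\lambda_k\). Then
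\[
\sum_k\mathbb P(\mathcal E_k)\le4\sum_k2^{C(k+1)^2}\exp(-cN2^{\vartheta k/2}).
\]
This series converges for every \(N\), and its sum tends to zero as \(N\to\infty\). If no \(\mathcal E_k\) occurs, induction gives \(\sup M_k\le B\) and \(\sup|M_{k+1}-M_k|\le3\lambda_k\) for all \(k\). This proves (ii).

If \(\beta=0\), the bound \(M_k\le B\) always holds, and the Borel--Cantelli lemma gives uniform convergence almost surely. For fixed \(z\), \(M_k(z)\) is the conditional expectation given \(\mathcal F_k\) of the integral in \eqref{eq:identify}. It converges to that integral almost surely by the martingale convergence theorem. Fubini's theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor:shake}
Let \(\mu\) be a compactly supported positive measure satisfying \eqref{eq:frostman}, and let \(a\in(0,1]\). There are a curve \(\gamma\) of the form \eqref{eq:gamma} and a continuous \(g\ge0\), supported in \((\supp\mu)_a\) and with \(\int g=\mu(\R^d)\), such that
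\begin{equation}\label{eq:shake}
\int_0^1(\mu*\eta_r)(z+\gamma(t))\,dt=(g*\eta_r)(z),\qquad z\in\R^d,\ r>0 .
\end{equation}
\end{corollary}
\begin{proof}
Apply (ii) with \(\mu_t=\mu\), \(\omega=1\), \(Y(t,z)=z\), and a cube \(Z\) containing \((\supp\mu)_a\) in its interior. All \(M_k\) vanish outside \((\supp\mu)_a\). Since \(\gamma_k\to\gamma\) and the supports of \(p_{k,t}\) shrink to the origin, uniformly in \(t\), the limit \(g:=M\) satisfies
\[
\int\varphi g\,dz=\int_0^1\!\!\int\varphi(y-\gamma(t))\,\mu(dy)\,dt
\]
for every continuous \(\varphi\). Take \(\varphi=1\) and \(\varphi=\eta_r(z-\cdot)\).
\end{proof}

\subsection{Bending a Steady Flow}
Let \(\gamma:\R\to\R^{m-1}\) be smooth, let \(\hat\gamma(t):=\int_0^t\gamma\), and let \(\zeta\in C_c^\infty(\R^m)\). The field
\begin{equation}\label{eq:W}
W:=\bigl(-\nabla_{x'}\zeta\cdot\hat\gamma(x_1),\ \partial_{x_1}(\zeta\,\hat\gamma(x_1))\bigr)
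\end{equation}
is divergence-free and equals \((0,\gamma(x_1))\) in the interior of \(\{\zeta=1\}\). Taking \(\gamma\) constant and permuting coordinates, we see that any constant field on a compact subset of \(\Omega\) extends to a divergence-free field in \(C_c^\infty(\Omega;\R^m)\).

Put \(P:=[0,1]^m\) and \(Q:=[-3,4]^m\). Fix \(\zeta\) supported in the interior of \(Q\) and equal to \(1\) on \([-2,3]^m\), and let \(\Psi_\gamma\) be the time-one map of \eqref{eq:W}. It preserves volume, is the identity outside \(Q\), and tends to the identity in \(C^\infty\) as \(\gamma\to0\) in \(C^\infty\). If \(|\gamma|\le1\), then
\begin{equation}\label{eq:shear}
\Psi_\gamma(x)=(x_1,x'+\gamma(x_1)),\qquad x\in P .
\end{equation}

\begin{theorem}\label{thm:conj}
Let \(u\) be a smooth steady field on \(\T^m\), \(m\ge2\), or a smooth steady impermeable field on \(\overline\Omega\). Let \(\sigma\ge0\) be bounded and Borel, and zero outside a compact subset of \(\T^m\), respectively \(\Omega\), on which \(u\ne0\). There are volume-preserving smooth diffeomorphisms \(\Psi\), compactly supported and arbitrarily close to the identity in \(C^\infty\), such that, for the field \(\Psi_*u\) and every \(T\), the function \(\D_T(0,\cdot)\) agrees a.e. with a continuous function.
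\end{theorem}
\begin{proof}
Write \(\sigma=\sum_{j=1}^J\sigma_j\), where \(\sigma_j\ge0\) is compactly supported in the interior of a small cube. We choose the cubes so that, in coordinates obtained by a similarity, the \(j\)th cube is \(P\), the cube \(Q\) lies in the domain, and \(u_1>0\) on \(Q\). In these coordinates let \(\Psi_j:=\Psi_{\gamma^j}\), where \(\gamma^1,\dots,\gamma^J\) are independent copies of \eqref{eq:gamma} with \(d=m-1\), \(\beta=0\) and \(N=2\). As \(a\to0\), the map \(\Psi:=\Psi_1\circ\dots\circ\Psi_J\) tends to the identity in \(C^\infty\), uniformly over all realizations. It suffices to show that, for small \(a\) and each \(j\), the conclusion holds almost surely for \(\sigma_j\).

Condition on all curves except \(\gamma:=\gamma^j\). Write \(\Psi=\Psi_-\circ\Psi_j\circ\Psi_+\), and set \(f:=\sigma_j\circ\Psi_-\) and \(v:=(\Psi_+)_*u\). Both are independent of \(\gamma\). Up to a diffeomorphism of the initial points, integrating \(\sigma_j\) along \(\Psi_*u\) is the same as integrating \(f\circ\Psi_j\) along \(v\). For small \(a\), we have \(v_1>0\) on \(Q\), and \(f\circ\Psi_j\) is supported in the interior of \(P\) and equals \(f(x_1,x'+\gamma(x_1))\).

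Extend \(v'/v_1\) and \(1/v_1\) from \(Q\) to smooth compactly supported functions, the latter nonnegative. Let \(Y(t,z)\) solve \(\partial_tY=(v'/v_1)(t,Y)\) with \(Y(0,z)=z\), and let \(\omega(t,z):=(1/v_1)(t,Y(t,z))\). Then \((t,z)\mapsto(t,Y(t,z))\) is a smooth system of coordinates, in which the orbits of \(v\) in \(Q\) have constant \(z\). Choose a cube \(Z\) containing all values of \(z\) taken on \(Q\), and set
\[
I(\tau,z):=\int_{-\infty}^\tau\omega(t,z)f\bigl(t,Y(t,z)+\gamma(t)\bigr)dt .
\]
Apply Lemma~\ref{lem:curve}(iii) to \(f1_{\{t\le\tau\}}\) for all rational \(\tau\). The function \(I\) is uniformly Lipschitz in \(\tau\). Hence, almost surely, there is a jointly continuous function that equals \(I(\tau,z)\) for a.e. \(z\) and all \(\tau\).

If \(T\) is small, every orbit segment of duration \(T\) either misses \(P\) or lies in the interior of \(Q\). Both conditions are open in the initial point \(x\). In the first case the integral of \(f\circ\Psi_j\) is zero. In the second it equals \(I(\tau_1(x),z(x))-I(x_1,z(x))\), where \(\tau_1\) is smooth and \(z\) is a submersion. The integral therefore has a continuous version. A longer horizon is a finite sum of such terms composed with the flow.
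\end{proof}

\begin{corollary}\label{cor:torus}
Let \(u\) be a smooth steady field on \(\T^m\), \(m\ge2\), whose only invariant probability measure is Lebesgue measure. For every bounded Borel \(\sigma\ge0\), there are smooth steady divergence-free fields, arbitrarily close to \(u\) in \(C^\infty\), for which
\[
\Bigl\|T^{-1}\D_T(0,\cdot)-\int_{\T^m}\sigma\Bigr\|_{L^\infty}\to0\qquad\text{as }T\to\infty .
\]
For these fields, \eqref{eq:iss} holds on \(\T^m\) with every \(\alpha<\kappa\int\sigma\).
\end{corollary}
\begin{proof}
The field \(u\) has no zeros, so Theorem~\ref{thm:conj} applies, and \(\Psi_*u\) is again uniquely ergodic. The continuous version \(g\) of \(\D_1(0,\cdot)\) has \(\int g=\int\sigma\). Its integral along the flow over \([0,T]\) differs a.e. from \(\D_T(0,\cdot)\) by at most \(\sup\sigma\). Time averages of a continuous function along a uniquely ergodic flow converge uniformly to its mean \cite{Ox}.
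\end{proof}

By Remark~\ref{rem:obstacles}, the perturbation cannot be omitted.

\section{Admissible Active Regions and Finite-Time Damping}\label{sec:admissible}
We now synthesize fields satisfying \eqref{eq:cdc}, first on compact support families and then on the whole domain.

\subsection{Compact Support Families}
For a positive measure \(\mu\) on \(\Omega\) and a compact \(K\subset\Omega\) with \(|K|>0\), define
\[
\Lambda_\mu(K):=\sup\bigl\{\mu(E)/|K|:\ E\subset\Omega\text{ compact},\ |E|\le|K|\bigr\}.
\]
We write \(\Lambda_\sigma\) when \(\mu=\sigma\,dx\). For \(\sigma=1_V\), the value is \(\min\{1,|V|/|K|\}\).

\begin{theorem}\label{thm:support}
Let \(K\subset\Omega\) be compact with \(|K|>0\), let \(0<\lambda<\Lambda_\sigma(K)\), and let \(T>0\). There is a \(T\)-periodic divergence-free field \(u\in C^\infty(\R\times\overline\Omega;\R^m)\), vanishing near \(\partial\Omega\), such that
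\[
\D_T(t,x)\ge\lambda T\qquad\text{for every }t\ge0\text{ and every }x\in\K(t).
\]
In particular, \eqref{eq:iss} holds with \(\alpha=\kappa\lambda\). No divergence-free impermeable field satisfies \eqref{eq:cdc} with \(\lambda>\Lambda_\sigma(K)\), or \eqref{eq:iss} with \(\alpha>\kappa\Lambda_\sigma(K)\).
\end{theorem}

\begin{remark}
The fields for different \(T\) are obtained by rescaling time. For large \(T\) they are arbitrarily small in any \(C^r\) norm, at the price of a larger \(c_0\).
\end{remark}

Singular damping is understood through its mollifications.

\begin{theorem}\label{thm:singular}
Let \(K\) and \(T\) be as above, and let \(\mu\ne0\) be a finite positive measure with compact support in \(\Omega\).
\begin{enumerate}
\item[(i)] Suppose that \(\mu(B(y,r))\le Ar^s\) for all \(y,r\), with \(m-1<s\le m\), and let \(0<\lambda<\Lambda_\mu(K)\). There is one \(T\)-periodic divergence-free field, continuous in time with values in \(C_c^\infty(\Omega;\R^m)\), that satisfies \eqref{eq:cdc} for \(\sigma=\mu*\eta_r\) and all small \(r\).
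\item[(ii)] If \(\mathcal H^{m-1}(\supp\mu)=0\), no impermeable field has this property, for any \(\lambda>0\).
\end{enumerate}
\end{theorem}

By Frostman's lemma \cite{Mat}, every compact set of Hausdorff dimension greater than \(m-1\) carries a measure as in (i). The proofs combine Corollary~\ref{cor:shake} with the following lemma, which takes care of the obstacles.

\begin{lemma}\label{lem:permute}
Let \(K'\subset\Omega\) be compact, let \(0\le g\in C_c(\Omega)\) satisfy \(|\supp g|<|K'|\), and let \(\lambda'<|K'|^{-1}\int g\). There are finitely many weights \(q_i>0\) with sum \(1\), and end maps \(\Phi_i\) of smooth, compactly supported, incompressible flows in \(\Omega\), such that \(\sum_iq_i\,g(\Phi_i(x))\ge\lambda'\) for all \(x\in K'\).
\end{lemma}
\begin{proof}
Choose a connected open set \(\Omega'\Subset\Omega\) containing \(K'\cup\supp g\), an integer \(J\), and a grid of closed cubes of small side \(h\). The cubes meeting \(\Omega'\) lie in \(\Omega\) and are connected through common faces. The \emph{core} of a cube is the set of its points at distance at least \(h/(3J)\) from its boundary.

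We first exchange the cores of two adjacent cubes. Their union is the product of the rectangle \([-h,h]\times[-h/2,h/2]\) with a cube of dimension \(m-2\). Inside the rectangle, let \(\psi:=(1-x_1^2/h^2)(1-4x_2^2/h^2)\). For \(0<c<1\), the level set \(\{\psi=c\}\) is a closed orbit of \(\nabla^\perp\psi\), with smooth period \(\tau(c)\). The map \(x\mapsto-x\) preserves this orbit, commutes with the flow, and has no fixed point on it. It is therefore the shift by half a period. Multiply \(\frac12\tau(\psi)\nabla^\perp\psi\) by a cutoff in \(\psi\in(0,1)\) and a cutoff in the other \(m-2\) variables, both equal to \(1\) on the cores. The result is smooth, divergence-free, and supported in the interior of the union. Its time-one map exchanges the two cores. Transpositions along the edges of a connected graph generate all permutations, so every permutation of the cores can be realized.

Let \(C_1,\dots,C_\ell\) be the cubes meeting \(K'\). As \(h\to0\), we have \(\ell h^m\to|K'|\), uniformly in the position of the grid. For small \(h\) we can thus choose \(\ell\) distinct cubes \(R_1,\dots,R_\ell\) that meet \(\Omega'\) and cover \(\supp g\). For \(i\in\mathbb Z/\ell\mathbb Z\), let \(\Phi_i\) send the core of each \(C_j\) to that of \(R_{j+i}\). If \(x\in K'\) lies in a core, then
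\[
\frac1\ell\sum_ig(\Phi_i(x))\ge\frac1\ell\sum_i\min_{R_i}g\longrightarrow\frac1{|K'|}\int g\qquad(h\to0).
\]
Average this construction over the \(J\) grids shifted by \((jh/J)(1,\dots,1)\), \(0\le j<J\). Each coordinate of \(x\) excludes it from the cores of at most one grid. The lower bound is therefore multiplied by \(1-m/J\). Take \(J\) large and then \(h\) small.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:support} and \ref{thm:singular}]
For the constructions we may take \(T=1\). In Theorem~\ref{thm:support}, put \(\mu=\sigma\,dx\) and \(\beta=0\). In Theorem~\ref{thm:singular}, put \(\beta=m-s\).

Choose a compact \(E\subset\Omega\) with \(|E|\le|K|\) and \(\mu(E)>\lambda|K|\). In the first case, Lusin's theorem allows us to assume that \(\sigma|_E\) is continuous. Choose a compact \(K'\) with \(K\subset K'\subset\Omega\) and \(|K|<|K'|<\mu(E)/\lambda\). Then choose \(a\in(0,1]\) with \(E_{3a}\subset\Omega\) and \(|E_a|<|K'|\). Corollary~\ref{cor:shake}, applied to \(\mu|_E\) with \(d=m\), provides \(\gamma\) and \(g\). Lemma~\ref{lem:permute} provides \(\Phi_i\) and \(q_i\), for some \(\lambda'>\lambda\).

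Let \(W_1,\dots,W_m\in C_c^\infty(\Omega;\R^m)\) be divergence-free and equal to the coordinate vectors on \(E_{3a}\). Let \(\tilde\gamma\) be \(\gamma\) multiplied by a compactly supported cutoff with values in \([0,1]\), equal to \(1\) on \([0,1]\). The field \(\sum_l\tilde\gamma_l'(t)W_l\), where \(\tilde\gamma_l\) denotes the \(l\)th component, moves each \(z\in E_{2a}\) along \(z+\tilde\gamma(t)\).

For each \(i\), run the flow leading to \(\Phi_i\), then this field, and then retrace both motions. Concatenate these loops. Reparametrize time smoothly so that the motion is at rest near each junction and the total duration is \(1\). We do this in such a way that, in the \(i\)th loop, the forward run of \(\gamma|_{[0,1]}\) is traversed at constant parameter speed in time \((\lambda/\lambda'')q_i\), where \(\lambda<\lambda''<\lambda'\). The resulting field has the stated regularity.

By \eqref{eq:shake}, for \(r<a\) the damping \(\mu*\eta_r\) accumulated from \(x\in K\) is at least
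\[
\frac{\lambda}{\lambda''}\sum_iq_i\,(g*\eta_r)(\Phi_i(x)).
\]
Since \(g*\eta_r\to g\) uniformly, this is at least \(\lambda\) for small \(r\). This proves Theorem~\ref{thm:singular}(i).

In Theorem~\ref{thm:support}, the function \(\sigma1_E\) is bounded and upper semicontinuous, so \(\limsup_{r\to0}(\sigma1_E)*\eta_r\le\sigma1_E\) everywhere. The reverse Fatou lemma in \eqref{eq:shake} gives \(\int_0^1(\sigma1_E)(z+\gamma(t))dt\ge g(z)\) for every \(z\). Hence \(\D_1(0,x)\ge\lambda\) for every \(x\in K\).

We turn to sharpness. If \(\nabla\cdot u=0\), then \(|\K(t)|=|K|\), and
\[
\int_K\D_t(0,x)\,dx=\int_0^t\!\!\int_{\K(\tau)}\sigma\,dx\,d\tau\le t|K|\Lambda_\sigma(K).
\]
This bounds \(\lambda\). For \(e_0=1_K\) and \(w=0\), Jensen's inequality and \eqref{eq:energy} give \(\|e(t)\|\ge e^{-\kappa\Lambda_\sigma(K)t}\|e_0\|\), which bounds \(\alpha\).

Finally, suppose that \(\mathcal H^{m-1}(\supp\mu)=0\). Then \([0,T]\times\supp\mu\) is \(\mathcal H^m\)-null, and so is its image under the Lipschitz map \((t,y)\mapsto X(0;t,y)\). Almost every characteristic thus stays at positive distance from \(\supp\mu\) on \([0,T]\). It accumulates no damping for small \(r\), which proves Theorem~\ref{thm:singular}(ii).
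\end{proof}

\subsection{The Global Condition}
Characteristics that start near the boundary stay near it for a long time. In the plane, this is the only obstruction. For a component \(\Gamma\) of \(\partial\Omega\), let \(\Omega(\Gamma,\delta):=\{x\in\Omega:\dist(x,\Gamma)<\delta\}\).

\begin{theorem}\label{thm:global}
If \(\sigma\) is globally admissible, then
\begin{equation}\label{eq:wall}
\liminf_{\delta\to0}\frac1\delta\int_{\Omega(\Gamma,\delta)}\sigma\,dx>0\qquad\text{for every component }\Gamma\text{ of }\partial\Omega .
\end{equation}
If \(m=2\), condition \eqref{eq:wall} is also sufficient, and the field can be taken time-periodic and divergence-free.
\end{theorem}
\begin{proof}
Let \(u\) be impermeable and \(L\)-Lipschitz in \(x\) for \(t\le T\). Comparing \(u\) with its value at the nearest boundary point gives, near \(\Gamma\),
\begin{equation}\label{eq:dist}
\Bigl|\frac{d}{dt}\dist(X,\Gamma)\Bigr|\le L\dist(X,\Gamma).
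\end{equation}
For small \(\delta\) and \(t\le T\), the flow therefore maps \(\Omega(\Gamma,\delta)\) into \(\Omega(\Gamma,e^{LT}\delta)\), with Jacobian bounded below. Integrating \eqref{eq:cdc} gives \(\lambda|\Omega(\Gamma,\delta)|\le C\int_{\Omega(\Gamma,e^{LT}\delta)}\sigma\), and \eqref{eq:wall} follows.

Now let \(m=2\), assume \eqref{eq:wall}, and normalize \(S=1\). For each \(\Gamma\) we construct a divergence-free loop that damps almost every point of a collar of \(\Gamma\) by a fixed amount. Concatenating these loops with the one from Theorem~\ref{thm:support}, applied to the remaining compact set, proves the theorem.

\emph{One curve for each scale.} Use smooth coordinates \((s,y)\in\T\times[0,y_0)\) near \(\Gamma\), with area element \(ds\,dy\) and with \(y\) comparable to the distance from \(\Gamma\). They are obtained from normal coordinates by integrating the Jacobian along each normal. There is \(\theta\in(0,1]\) such that \(\int_0^\delta\int_\T\sigma\,ds\,dy\ge\theta\delta\) for all small \(\delta\). For small \(\delta=2^{-j}\), set
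\[
f(t,z):=\sigma(t,\delta z)1_{[\theta/2,1]}(z),\qquad\text{so that}\quad\iint f\ge\theta/2 .
\]
Apply Lemma~\ref{lem:curve} with \(d=1\), \(\beta=0\), \(a=\theta/8\), \(\omega=1\), \(Y(t,z)=z\), \(Z=[0,3]\) and \(\eps=\theta/16\). The integer \(N\) does not depend on \(\delta\). The function \(M_0\) is supported in \([3\theta/8,2]\) and has integral at least \(\theta/2\). Hence \(M_0(z_\delta)\ge\theta/4\) at some point \(z_\delta\) of that interval. By part (i), there is \(c\in(0,\theta/8]\), independent of \(\delta\), such that \(M_0\ge\theta/8\) on \([z_\delta,z_\delta+c]\). By (ii) and (iii), there are periodic functions \(\gamma_\delta\), with \(|\gamma_\delta|\le\theta/8\) and \(C^2\) norms bounded independently of \(\delta\), such that
\begin{equation}\label{eq:turn}
\int_\T\sigma\bigl(t,\delta(z+\gamma_\delta(t))\bigr)dt\ge\theta/16\qquad\text{for a.e. }z\in[z_\delta,z_\delta+c].
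\end{equation}

\emph{Following the curves.} Fix \(\zeta\in C_c^\infty((0,3);[0,1])\), equal to \(1\) on \([1,2]\), and set
\[
F(t,s):=\zeta(t)\bigl(z_\delta-c+\gamma_\delta(s+t)\bigr)\in[0,3].
\]
Fix \(\chi\in C_c^\infty((-\frac12,\frac32)\times(\frac c2,5))\), equal to \(1\) near \([0,1]\times[c,4]\). For \(0\le i<2^j\), define the stream function
\[
\psi_{j,i}(t,s,y):=\delta\,\chi\Bigl(\frac s\delta-i,\frac y\delta\Bigr)\int_{i\delta}^s\partial_tF(t,s')\,ds' .
\]
On its support the integral is \(O(\delta)\), and its first two derivatives in \(s\) are \(O(1)\). Thus the field \((-\partial_y\psi_{j,i},\partial_s\psi_{j,i})\) has size \(O(\delta)\) and is Lipschitz in space, uniformly in \(j\) and \(i\). It moves each point of the cell \([i\delta,(i+1)\delta]\times[c\delta,2c\delta]\) along \((s,y+\delta F(t,s))\). These cells cover a collar of \(\Gamma\).

Choose \(J\) with \(2^J>10/c\). Divide the pairs \((j,i)\) into \(2J\) classes, according to \(j\) modulo \(J\) and \(i\) modulo \(2\). Within a class the supports are disjoint. The sum \(b\) of the corresponding fields is therefore Lipschitz, divergence-free, and zero on \(\Gamma\). Consider
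\[
u(t,s,y):=(\zeta_0(y),0)+b(t,s-t,y),\qquad0\le t\le3,
\]
where the cutoff \(\zeta_0\in C_c^\infty([0,y_0))\) equals \(1\) on all the supports. This field is impermeable and divergence-free. It moves a point \((s,y)\) of a cell in the class along \((s+t,y+\delta F(t,s))\). For \(1\le t\le2\), the point makes one full turn along the curve in \eqref{eq:turn}, with \(z=y/\delta+z_\delta-c\in[z_\delta,z_\delta+c]\). Almost every such point accumulates at least \(\theta/16\). Follow \(u\) by its time reversal, and concatenate over the \(2J\) classes.
\end{proof}

In higher dimension, even full density along the boundary is not enough.

\begin{proposition}\label{prop:counter}
If \(m\ge3\), there is a Borel set \(G\subset\Omega\), with \(|G\cap\Omega(\Gamma,\delta)|=o(\delta)\) for every component \(\Gamma\), such that \(1_{\Omega\setminus G}\) is not globally admissible.
\end{proposition}
\begin{proof}
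Fix a component \(\Gamma\). For each integer \(q\ge1\), the \(q\)-Lipschitz curves \([0,1]\to\Gamma\) have a finite \(q^{-2}\)-net in the uniform norm. List these nets in order of increasing \(q\) as \(c_1,c_2,\dots\), and let \(q_i\le i\) be the value of \(q\) belonging to \(c_i\). Put \(\delta_i:=2^{-i^2}\) and
\[
G:=\bigcup_i\bigl\{x\in\Omega:\ \dist(x,c_i([0,1]))<2q_i^{-2},\ \ \delta_{i+1}<\dist(x,\Gamma)<\delta_i\bigr\},
\]
omitting finitely many terms so that \(G\) lies in a thin collar of \(\Gamma\). The \(i\)th set is covered by \(Cq_i^3\) balls of radius \(3q_i^{-2}\). It meets each level surface of \(\dist(\cdot,\Gamma)\) in area at most \(Cq_i^{3-2(m-1)}\le C/q_i\). Since \(q_i\to\infty\), the volume estimate follows.

Fix an impermeable field, \(T>0\), and \(x_0\in\Gamma\). For every large \(q\), the curve \(t\mapsto X(tT;0,x_0)\) is within \(q^{-2}\) of some \(c_i\) with \(q_i=q\). Let \(r:=(\delta_i\delta_{i+1})^{1/2}\), and consider the points with \(|x-x_0|<2r\) and \(\dist(x,\Gamma)>r\). By Gr\"onwall's inequality and \eqref{eq:dist}, their characteristics stay within \(Cr\) of that of \(x_0\) up to time \(T\), at a distance from \(\Gamma\) between \(r/C\) and \(Cr\). For large \(q\) they therefore stay in \(G\). Hence \(\D_T(0,\cdot)\) vanishes on a nonempty open set.
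\end{proof}

\section{Stabilization and ISS Estimates for Steady Fields}\label{sec:stab}
By Theorem~\ref{thm:global}, an active region compactly contained in \(\Omega\) is never globally admissible. Stability on all of \(L^2\) is still possible, because expansion of the flow can replace damping in \eqref{eq:path}.

\subsection{The Optimal Rate}
\begin{theorem}\label{thm:steady}
For every \(\kappa>0\) and every \(\alpha<\kappa\|\sigma\|_{L^\infty}\), there is a steady impermeable field \(u\in C^\infty(\overline\Omega;\R^m)\) for which \eqref{eq:iss} holds with \(K=\Omega\) and some \(c_0\). No impermeable field gives a rate \(\alpha>\kappa\|\sigma\|_{L^\infty}\).
\end{theorem}
\begin{proof}
For \(e_0=1\) and \(w=0\), the mass \(\int e(t)\) is at least \(e^{-\kappa St}|\Omega|\). This proves the last claim.

Fix \(\eps\in(0,1)\). Translate and dilate \(\Omega\) about a Lebesgue point at which \(\sigma\) is close to \(S\). This does not affect the statement, and it allows us to assume that
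\begin{equation}\label{eq:density}
Q\subset\Omega,\qquad\int_Q(S-\sigma)\,dx\le\eps .
\end{equation}

\emph{A field for a smooth damping.} Choose \(\chi\in C_c^\infty((0,1)^m;[0,1])\) and a positive probability density \(\pi\in C^\infty(\overline\Omega)\), equal to a constant \(\pi_0\) on \(P\), such that \(\bar\chi:=\int\chi\pi\ge1-\eps\). Solve
\[
\Delta\varphi=2\kappa S\pi(\bar\chi-\chi)\ \text{ in }\Omega,\qquad\partial_n\varphi=0\ \text{ on }\partial\Omega .
\]
Let \(W\in C_c^\infty(\Omega;\R^m)\) be divergence-free and equal to \((1,0,\dots,0)\) on \(P\). For \(R\ge1\), the field \(v:=\pi^{-1}(\nabla\varphi+R\pi_0W)\) is smooth and impermeable, and
\begin{equation}\label{eq:rantzer}
\tfrac12\nabla\cdot v+\kappa S\chi=\kappa S\bar\chi-\tfrac12v\cdot\nabla\log\pi .
\end{equation}
Call \emph{passage} a maximal orbit segment of \(v\) in \(P\) that meets \(\supp\chi\). Fix \(R\) so large that \(R/2\le v_1\le2R\) on \(P\) and every passage joins the face \(\{x_1=0\}\) to the face \(\{x_1=1\}\). Each passage lasts at least \(1/(2R)\), so at most \(2Rt+2\) passages of one orbit overlap the time interval \([0,t]\).

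\emph{Bending the passages.} As in the proof of Theorem~\ref{thm:conj}, the passages belong to a smooth family of graphs \(t\mapsto(t,Y(t,z))\), with \(z\in Z:=[0,1]^{m-1}\). Let \(\omega(t,z):=(R\chi/v_1)(t,Y(t,z))\in[0,2]\), taken to be zero outside \(P\). Apply Lemma~\ref{lem:curve} with \(d=m-1\), \(\beta=0\), \(a=1\) and \(f=\sigma1_Q\). By part (i) and \eqref{eq:density},
\[
S\int_0^1\omega(t,z)\,dt-M_0(z)\le C\eps ,
\]
where here and below \(C\) depends only on \(m\). By (ii), (iii) and \eqref{eq:shear}, there is a smooth \(\gamma\) such that \(\Psi:=\Psi_\gamma\) satisfies
\[
\int_{\rm passage}\chi\,(S-\sigma\circ\Psi)\,d\tau
=\frac1R\int_0^1\omega\,\bigl(S-\sigma(t,Y+\gamma)\bigr)dt\le\frac{C\eps}R
\]
for all passages except those starting in a null subset of the face \(\{x_1=0\}\). The orbits through that subset form a null set in \(\Omega\).

The integrand is nonnegative. Along almost every orbit, its integral over \([0,t]\) is therefore at most \(C\eps(t+1)\). Since \(\sigma\circ\Psi\ge S\chi-\chi(S-\sigma\circ\Psi)\), integration of \eqref{eq:rantzer} along such an orbit gives
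\[
\int_0^t\bigl(\tfrac12\nabla\cdot v+\kappa\,\sigma\circ\Psi\bigr)d\tau
\ge\kappa\bigl(S(1-\eps)-C\eps\bigr)t-C\kappa\eps-\tfrac12\log\frac{\max\pi}{\min\pi}.
\]
Set \(u:=\Psi_*v\). Its orbits are the images under \(\Psi\) of those of \(v\), and \((\nabla\cdot u)\circ\Psi=\nabla\cdot v\) because \(\Psi\) preserves volume. For small \(\eps\) we obtain \eqref{eq:path}, and Proposition~\ref{prop:iss} applies.
\end{proof}

\subsection{Bounded Gradients and Density-Dependent Perturbations}
Theorem~\ref{thm:steady} bounds neither the field nor the overshoot \(e^{c_0}\). If the field is only required to be Lipschitz, both can be controlled independently of the shape of \(V\).

\begin{theorem}\label{thm:budget}
Let \(\sigma\) vanish outside a compact set \(\Sigma\subset\Omega\), and let \(L>0\). There is a steady impermeable gradient field with \(\|\nabla u\|_{L^\infty}\le L\) such that
\begin{equation}\label{eq:pointwise}
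\tfrac12\nabla\cdot u+\kappa\sigma\ge\alpha\quad\text{a.e. in }\Omega,
\end{equation}
with \(\alpha=c\int_\Omega\min\{\kappa\sigma,L\}\,dx\) and \(c=c(\Omega,\Sigma)>0\). Thus \eqref{eq:iss} holds with \(K=\Omega\) and \(c_0=0\). Conversely, if a steady impermeable field with \(\|\nabla u\|_{L^\infty}\le L\) satisfies \eqref{eq:iss} with \(K=\Omega\) and \(c_0=0\), then \(\alpha\le m|\Omega|^{-1}\int_\Omega\min\{\kappa\sigma,L\}\,dx\).
\end{theorem}
\begin{proof}
The first step is the duality argument of \cite{Uy,DO}. Let \(\mathcal N\) be the fundamental solution of \(\Delta\), and let \(\mathcal Th:=D^2(\mathcal N*h)\). This operator is bounded on \(L^2(\R^m)\), and its adjoint satisfies \(|\{|\mathcal T^*G|>\ell\}|\le C_0\|G\|_{L^1}/\ell\) for \(G\in L^1\cap L^2\) \cite[Ch.~II]{Stein}. Put \(f:=\min\{\kappa\sigma/L,1\}\) and
\[
\mathcal C:=\Bigl\{h:\ 0\le h\le f,\ \int h\ge\tfrac12\int f\Bigr\}.
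\]
We claim that \(|\mathcal Th|\le2C_0\) a.e. for some \(h\in\mathcal C\). Otherwise, the weakly compact convex set \(\mathcal T\mathcal C\) can be strictly separated in \(L^2\) from the closed convex set \(\{F\in L^2:|F|\le2C_0\}\). This gives a nonzero \(G\in L^1\cap L^2\) with
\[
\int h\,\mathcal T^*G>2C_0\|G\|_{L^1}\qquad\text{for all }h\in\mathcal C .
\]
Take \(\ell:=2C_0\|G\|_{L^1}/\int f\) and \(h:=f1_{\{|\mathcal T^*G|\le\ell\}}\). The weak-type bound shows that \(h\in\mathcal C\). But \(\int h\,\mathcal T^*G\le\ell\int f=2C_0\|G\|_{L^1}\), a contradiction.

Let \(h\) be as in the claim, with mean \(\bar h\) over \(\Omega\), and solve \(\Delta\varphi=\bar h-h\), \(\partial_n\varphi=0\). The function \(\varphi+\mathcal N*h\) has constant Laplacian and smooth Neumann data, bounded in terms of \(\Omega\) and \(\Sigma\). Hence \(\|D^2\varphi\|_{L^\infty}\le C_1\), for some \(C_1=C_1(\Omega,\Sigma)\ge1\). Set \(u:=(L/C_1)\nabla\varphi\). Since \(Lh\le\kappa\sigma\),
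\[
\tfrac12\nabla\cdot u+\kappa\sigma\ge\frac{L\bar h}{2C_1}\ge\frac1{4C_1|\Omega|}\int_\Omega\min\{\kappa\sigma,L\}\,dx .
\]

Conversely, \eqref{eq:iss} with \(c_0=0\) and \eqref{eq:energy} give \(\mathcal I(0,t,\cdot)\ge\alpha t\) a.e. Dividing by \(t\) and letting \(t\to0\) in \(L^1\) yields \eqref{eq:pointwise}. We have \(|\nabla\cdot u|\le mL\) and \(\sigma=0\) outside \(\Sigma\), so \(\alpha\le mL/2\). Therefore \(\frac12\nabla\cdot u\ge\alpha-\min\{\kappa\sigma,mL\}\). Integrate this inequality, using \(\int_\Omega\nabla\cdot u=0\).
\end{proof}

\begin{remark}
Inequality \eqref{eq:pointwise} survives perturbations of the field. Suppose that \(e\) solves \eqref{eq:loop} with velocity \(u+b[\rho]\), where \(b[\rho]\) is impermeable and \(\nabla\cdot b[\rho]\ge-\alpha\) along this solution. Then Proposition~\ref{prop:iss} gives \eqref{eq:iss} with rate \(\alpha/2\), without any support or entrance hypothesis. As in \cite{KM}, this is an estimate for solutions that are assumed to exist. In contrast, \eqref{eq:cdc} need not survive small perturbations when \(V\) is rough. To see this, apply Remark~\ref{rem:obstacles} to a countable dense family of smooth fields.
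\end{remark}

\section{Illustrative Example}\label{sec:example}
We modify the example of \cite{KM}. There, \(\Omega\) is the unit disk, \(K=\{|x|\le0.75\}\), the velocity on \(K\) is \(u=-x\), and \(\sigma=1\) on \(\{|x|\le0.3\}\). Errors supported in \(K\) are stabilized when \(\kappa>1\).

Take a compact nowhere dense set of angles \(\Theta\), with half the measure of the circle. Take a compact nowhere dense set of radii \(\mathcal R\subset(0,0.3]\), with \(\int_{\mathcal R}r\,dr=\frac12\int_0^{0.3}r\,dr\). Let \(V\) be the set with polar coordinates in \(\mathcal R\times\Theta\), and let \(\sigma=1_V\). This set is totally disconnected and has the area of a disk of radius \(0.15\). The radial field now fails for every gain. An error supported in \(K\), in a sector over a gap of \(\Theta\), satisfies \(\|e(t)\|=e^t\|e_0\|\).

Here \(|V|/|K|=0.04\). By Theorem~\ref{thm:support}, a smooth incompressible field keeps every particle of \(K\) in \(V\) for at least \(3.9\%\) of each period, and no such field can guarantee more than \(4\%\). If \(K\) is replaced by any closed disk of radius \(0.15\) in \(\Omega\), every particle can be kept in \(V\) for \(99\%\) of the time. Yet at each instant an open dense subset of the transported disk lies outside \(V\). By Theorem~\ref{thm:steady}, any rate below \(\kappa\) is attained on all of \(L^2\) by a smooth steady field. These numbers do not change if smooth obstacles disjoint from \(K\cup V\) are inserted, provided the domain stays connected.

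The set \(V\) is not globally admissible. Adding a smaller disk internally tangent to \(\partial\Omega\) does not help, since it meets the boundary layer of width \(\delta\) in area \(O(\delta^{3/2})\). Adding the nowhere dense set with polar coordinates in \([0.9,1)\times\Theta\) gives \eqref{eq:wall}, and hence global admissibility.

\section{Conclusion}
When the velocity field can be designed, the shape of the active region and the presence of obstacles do not restrict localized stabilization in a smooth connected domain of dimension at least two. Positive measure suffices for the characteristic damping condition on compact support families, and for exponential stability on all of \(L^2\). The optimal rates depend only on the gain, the distribution of the values of \(\sigma\) and, in the incompressible case, the volume of the support. Geometry returns at the boundary, where we found the exact criterion for planar domains.

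We have not characterized global admissibility for \(m\ge3\), where Proposition~\ref{prop:counter} shows that the planar criterion fails. We also do not know whether the dimension threshold \(m-1\) is attained by steady fields, or whether the fields in Theorems~\ref{thm:support} and~\ref{thm:steady} can be replaced by analytic ones.

\end{document}
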